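# Signing Treatment Effects with Fewer Instruments than Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Salanié (2018) use $J$ continuous instruments to identify marginal treatment effects when selection depends on $J$ thresholds. I ask how many instruments are needed to identify *some* nonnegatively weighted average of these effects. Treatment is binary, thresholds are known and smooth, and instruments vary locally. Under a rank condition, either a higher-order Wald ratio identifies such an average, or everywhere-positive and everywhere-negative effects can be observationally equivalent. For a fraction of selection rules that tends to one as $J$ grows, $J-1$ generic instruments lead to the second case. Yet some rules need far fewer, even though every change in their thresholds creates two-way flows. For such rules, with a non-zero index and linear thresholds, success with $r$ instruments on an open set of coefficients requires $r(r+1)>2J$. This count is exact for an extension of Lee and Salanié's leading example. Without the index restriction, order $\log J$ generic instruments are necessary, and they suffice for a family of decision trees with linear thresholds.

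## 1 Introduction

Instrumental variables have a clear causal interpretation when they move people in one direction only. This monotonicity condition underlies the local average treatment effect of Imbens and Angrist (1994) and the marginal treatment effect (MTE) of Heckman and Vytlacil (2005).

Lee and Salanié (2018), henceforth LS, dispense with it. They let treatment be any function of $J$ threshold crossings, and they recover MTEs by cross-differentiation. In exchange, the instruments must move the thresholds over an open subset of $\mathbb R^J$, a requirement they call crucial. A program with twenty criteria needs twenty continuous instruments.

This is natural if the target is a function of $J$ variables. But an analyst may be content with one average of MTEs with nonnegative weights, or with learning the sign of an effect that has the same sign for everyone. Under monotonicity, one instrument is enough for this, whatever $J$ is. This paper asks how many it takes with two-way flows.

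For an example, suppose that an agent is treated when all $J$ criteria give the same verdict. LS study the cases $J=2$ and $J=3$. Any change in the thresholds moves some agents into treatment and others out. Now let three instruments shift the thresholds as
$$Q_j(z)=z_1+z_2\cos\theta_j+z_3\sin\theta_j,$$
with distinct angles $\theta_j$, and let $\Box=\partial_1^2-\partial_2^2-\partial_3^2$. Then
$$\frac{\Box\, E[Y\mid Z=z]}{\Box\, E[D\mid Z=z]}$$
is a nonnegatively weighted average of MTEs, for every $J$. This design is special. The harder question is how many instruments are needed if the conclusion must survive small changes in the thresholds.

Theorem 3.1 gives an exact alternative, under a rank condition. If a finite linear program is feasible, a ratio of this kind exists and the design *succeeds*. Otherwise it *fails*: any smooth, strictly positive distribution of a binary outcome and the treatment is locally consistent both with an everywhere-positive MTE and with an everywhere-negative one. This yields the following counts for the number $r$ of instruments.

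| Rule and thresholds | Generic designs fail if | Designs succeed if |
|---|---|---|
| Almost every rule, as $J\to\infty$ | $r<J$ | $r=J$, generically (LS) |
| Unanimity, linear | $r(r+1)\le 2J$ | $r(r+1)>2J$, on an open set |
| Unanimity, nonlinear | $r(r+3)\le 4J$ | $r(r+3)>4J$, on an open set |
| Decision trees of Example 3, linear | $r\le 1+\frac12\log_2J$ | $r\ge32(1+\log_2J)$, generically |

The first row shows that for most rules the requirement of LS cannot be lowered by one generic instrument, even to learn a sign. The other rows show how far it can fall for particular rules. With $J=100$, unanimity needs 14 instruments in the linear case and 19 in the nonlinear case. These examples are extremal among rules in which every change of thresholds creates two-way flows. The lower bound in the last row holds for all such rules, and those in the middle rows hold for all of them with a non-zero index.

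Like the main theorem of LS, the results take the thresholds as known. This strengthens the lower bounds but is a real requirement for the positive results. The lower bounds are local, although for linear thresholds non-identification extends to any bounded support. I do not study estimation.

Section 2 presents the model, Section 3 the general results, and Section 4 the two constructions. Section 5 discusses related work, and Section 6 proves the main theorem. The Appendix contains the other proofs.

## 2 The Model and Assumptions

The data are an outcome $Y=DY_1+(1-D)Y_0$, a binary treatment $D$, and instruments $Z\in\mathbb R^r$. Covariates are held fixed. "Smooth" means $C^\infty$.

### 2.1 The Selection Mechanism

Write $S_j(v,q)=\mathbf 1(v_j<q_j)$ for $j=1,\dots,J$, where $J\ge2$.

**Assumption 2.1 (Selection).** $D=d(S(V,Q(Z)))$ for a known nonconstant *rule* $d:\{0,1\}^J\to\{0,1\}$, known thresholds $Q=(Q_1,\dots,Q_J)$, and an unobserved $V\in\mathbb R^J$.

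**Assumption 2.2 (Independence and regularity).** $(Y_0,Y_1,V)$ is independent of $Z$, and the outcomes are integrable. $V$ has a density $f>0$. With $\Delta(v)=E[Y_1-Y_0\mid V=v]$ denoting the MTE, both $f$ and $\Delta f$ are Schwartz functions.

**Assumption 2.3 (Local variation).** The point $0$ is interior to the support of $Z$, the map $Q$ is smooth near it, and $Q(0)=0$.

The choice of origins is a normalization. LS place $V$ in the unit cube, which amounts to applying the normal cdf to each $V_j$ and $Q_j$.

A *model* is a law of $(Y_0,Y_1,V)$ satisfying Assumption 2.2, and the *design* is the map $Q$. Let $\ell_j$ and $M_j$ be the gradient and Hessian of $Q_j$ at $0$. The design is *linear* if $Q_j(z)=\ell_j\cdot z$ for all $j$. A statement holds for *generic* gradients if it holds outside the zero set of a nonzero polynomial in them, and likewise for gradients and Hessians.

### 2.2 Indices and Signed Sets

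Following LS, write $d(s)=\sum_Ic_I\prod_{j\in I}s_j$. The *index* of the rule is $c_{\{1,\dots,J\}}$, and its *degree* is that of this polynomial. For nonempty $I$, let $\partial_I$ differentiate once in each coordinate of $I$. Set $d_I=\partial_Id$, which is a function of $s_{-I}$.

**Definition 2.1.** A nonempty set $I$ *interacts* if $d_I\not\equiv0$. It is *signed* if, in addition, all nonzero values of $d_I$ on binary vectors have the same sign $\varepsilon_I$. Let $\kappa$ be the smallest size of a signed set. The rule is *two-way* if every $d_{\{j\}}$ takes both signs.

Nonempty subsets of interacting sets interact, so all nonempty sets interact when the index is non-zero. A maximal interacting set has $d_I\equiv c_I$ and is signed, so $\kappa$ is well defined. Under a two-way rule, $\kappa\ge2$ and every change in thresholds creates flows in both directions.

**Example 1 (Parity).** Treat when $\sum_jS_j$ is odd. Each $d_I$ is a nonzero multiple of $(-1)^{\sum_{j\notin I}s_j}$, so $\kappa=J$. For $J=2$ this is the model of two-way flows in LS. ∎

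**Example 2 (Unanimity).** Let $d(s)=\prod_js_j+\prod_j(1-s_j)$. Then
$$d_I(s)=\prod_{j\notin I}s_j+(-1)^{|I|}\prod_{j\notin I}(1-s_j).$$
The rule is two-way, all nonempty proper subsets interact, and every pair is signed with $\varepsilon_I=1$. The index is $2$ for even $J$ and $0$ for odd $J$. The case $J=2$ is Example 1 with the treatments relabeled, and $J=3$ is the zero-index example of LS. ∎

**Example 3 (Decision tree).** Start from $d^{(2)}=s_1+s_2-2s_1s_2$ and define, on disjoint sets of thresholds,
$$d^{(m+1)}(s_0,s',s'')=s_0\,d^{(m)}(s')+(1-s_0)\,d^{(m)}(s'').$$
Under $d^{(m)}$, a sequence of $m-2$ tests sends the agent to one of $2^{m-2}$ tracks, each with its own two-part exam. There are $J=3\cdot2^{m-2}-1$ thresholds. Call the $m$ thresholds met along one track a *path*. By induction, the rule is two-way, its interacting sets are the nonempty subsets of paths, and $c_I=\pm2$ for each path $I$. ∎

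For a Schwartz function $\tau$, define $\mathcal K\tau(q)=\int d(S(v,q))\tau(v)\,dv$. The reduced form and the propensity score are
$$R(z):=E[Y\mid Z=z]=EY_0+\mathcal K(\Delta f)(Q(z)),\qquad P(z):=E[D\mid Z=z]=\mathcal Kf(Q(z)).$$
The function $\mathcal K\tau$ is smooth. Differentiating one monomial of $d$ at a time, as in Section 6 of LS, gives
$$\partial_I\mathcal K\tau(q)=\int d_I(S_{-I}(v,q))\,\tau(q_I,v_{-I})\,dv_{-I}.\tag{2.1}$$
Let $\mathcal F$ be the space of smooth functions $B$ near $0\in\mathbb R^J$ such that $\partial_IB\equiv0$ for every nonempty non-interacting $I$. By (2.1), $\mathcal K\tau\in\mathcal F$.

## 3 Identification Results

### 3.1 An Exact Criterion

A *contrast* is a functional $\Lambda g=\sum_{1\le|\beta|\le r}\lambda_\beta\,\partial^\beta g(0)$ on smooth functions of $z$. Write $Q^\alpha=\prod_jQ_j^{\alpha_j}$ and $Q^I=\prod_{j\in I}Q_j$. Call a multi-index $\alpha$ *repeated* if some $\alpha_j\ge2$.

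**Definition 3.1.** Let $a_I=\Lambda Q^I$. The contrast $\Lambda$ is *valid* if:

1. $\Lambda Q^\alpha=0$ for every repeated $\alpha$ whose support interacts;
2. $a_Id_I\ge0$ on binary vectors, for every interacting $I$;
3. $a_I\ne0$ for some interacting $I$.

Since $\Lambda Q^\alpha=0$ for $|\alpha|>r$, there are finitely many conditions. Given condition 2, condition 3 can be normalized to $\sum_{I\text{ signed}}\varepsilon_Ia_I=1$. Finding a valid contrast is therefore a linear program.

The negative results use a rank condition.

**Assumption 3.1 (Rank).** Some interacting set $I_0$ of $r$ thresholds has linearly independent gradients.

With a non-zero index, this only says that the Jacobian of $Q$ has rank $r$. For any rule, it holds for generic gradients when $r$ is at most the degree.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.3 hold.*

*(a) If $\Lambda$ is valid, then in every model $\Lambda P>0$ and*
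$$\frac{\Lambda R}{\Lambda P}=\frac{\int\Delta\,d\omega}{\int d\omega},$$
*where $\omega$ is the nonnegative measure given by*
$$\int h\,d\omega=\sum_{I\text{ signed}}\int a_I\,d_I(S_{-I}(v,0))\,(hf)(0_I,v_{-I})\,dv_{-I}.$$

*Suppose instead that no valid contrast exists and that Assumption 3.1 holds. Then:*

*(b) Let $p_{yt}(z)$, $y,t\in\{0,1\}$, be any smooth positive functions near $0$ that sum to one. There are two models with binary outcomes in which $\Pr(Y=y,D=t\mid Z=z)=p_{yt}(z)$ on a neighborhood of $0$. In one, $Y_1\ge Y_0$ almost surely and $\Delta>0$ everywhere. In the other, $Y_1\le Y_0$ almost surely and $\Delta<0$ everywhere.*

*(c) Let $f$ be any positive Schwartz density. There are two models with binary outcomes and this density that give the same law of $(Y,D)$ given $Z=z$ near $0$. In one $\Delta>0$ everywhere, and in the other $\Delta<0$ everywhere.*

*Proof.* See Section 6.

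Say that the design *succeeds* if it has a valid contrast, and *fails* if the conclusions of (b) and (c) hold. Under failure, local data do not identify the sign of any nonnegatively weighted average of MTEs, even if the weights depend on the model. Part (b) says that this holds at every smooth positive distribution of binary outcomes and treatments. Part (c) says that knowing the distribution of $V$ does not restore identification.

For linear designs, failure is not confined to small supports. Apply (b) with $p_{yt}\equiv1/4$, and multiply $V$ by a large constant. The two models then agree on any prescribed bounded set of instrument values.

### 3.2 Lower Bounds on the Number of Instruments

**Theorem 3.2.** *Suppose that $r<J$, that the gradients span $\mathbb R^r$, and that every set of $r$ thresholds interacts, as it does when the index is non-zero. The design fails in each of these cases:*

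*(i) $r<\kappa$;*

*(ii) $\kappa>J/2$ and the gradients are generic;*

*(iii) $\kappa\ge2$, $r(r+1)\le2J$, and the gradients are generic;*

*(iv) $\kappa\ge2$, $r(r+3)\le4J$, and the gradients and Hessians are generic.*

*Proof.* See Appendix A.1.

Case (i) allows arbitrary exclusion restrictions, and it is sharp. Give each threshold in a smallest signed set $I$ its own instrument, and hold the other thresholds fixed. Then $\varepsilon_I\partial_I$ is valid. For parity, even exclusion restrictions cannot save one instrument.

Case (ii) covers almost all rules.

**Corollary 3.3.** *Among all functions $\{0,1\}^J\to\{0,1\}$, all but a fraction at most*
$$2^{-J/2}+2^{J+1}(3/4)^{2^{J/2}}$$
*have a non-zero index and $\kappa>J/2$. For these rules, every design with $r<J$ and generic gradients fails.*

*Proof.* See Appendix A.2.

The next bound places no restriction on the index.

**Theorem 3.4.** *For every two-way rule, designs with generic gradients fail if $r\le1+\frac12\log_2J$.*

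*Proof.* See Appendix A.3.

## 4 Applications

### 4.1 Unanimity

Consider the second-order contrast $\Lambda g=\operatorname{tr}(A\nabla^2g(0))+b\cdot\nabla g(0)$, with $A$ symmetric and $r\ge2$. It satisfies $\Lambda(Q_iQ_j)=2\ell_i'A\ell_j$ and vanishes on higher products. For Example 2, it is therefore valid if
$$\ell_j'A\ell_j=0,\qquad\operatorname{tr}(AM_j)+b\cdot\ell_j=0\qquad(j=1,\dots,J)\tag{4.1}$$
and
$$\ell_i'A\ell_j\ge0\quad\text{for all }i\ne j,\text{ strictly for some pair}.\tag{4.2}$$
The ratio then averages effects over agents who are marginal on two criteria and receive a unanimous verdict on the others. The example in the Introduction has $A=\operatorname{diag}(1,-1,-1)$, $b=0$, and $\ell_i'A\ell_j=1-\cos(\theta_i-\theta_j)$.

**Theorem 4.1.** *Consider the unanimity rule, with $r\le J$.*

*(a) If $r(r+1)>2J$, linear designs succeed on a nonempty open set of gradients. Otherwise generic linear designs fail.*

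*(b) If $r(r+3)>4J$, designs succeed on a nonempty open set of gradients and Hessians. Otherwise they fail for generic gradients and Hessians. Both claims hold whatever the higher derivatives are.*

*Proof.* See Appendix A.4.

With a constant factor more instruments, success is typical in a natural random design. Suppose that one instrument raises all thresholds equally and the others have random coefficients.

**Corollary 4.2.** *There is an absolute constant $c>0$ with the following property. Let $r\le J\le c(r-1)^2$ and $\ell_j=(1,u_j)$, where the $u_j$ are independent standard normal vectors. Then the linear design succeeds for the unanimity rule with probability $1-O(1/J)$.*

*Proof.* Bandeira, Maillard, Mendelson and Paquette (2023, Theorem 1.2) show that, for a suitable $c$ and with this probability, some positive semidefinite $\Sigma$ satisfies $u_j'\Sigma u_j=1$ for all $j$. Take $A=\operatorname{diag}(1,-\Sigma)$ and $b=0$. Then (4.1) holds and
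$$\ell_i'A\ell_j=\tfrac12(u_i-u_j)'\Sigma(u_i-u_j)\ge0.$$
Some inequality is strict, because $\Sigma\neq0$ and the differences $u_i-u_j$ span $\mathbb R^{r-1}$ almost surely. ∎

### 4.2 Decision Trees

Zero-index rules can need exponentially fewer instruments than thresholds.

**Theorem 4.3.** *Consider the rule $d^{(m)}$ of Example 3 and a generic linear design with $r\ge32m$. For every path $I$ there is a valid contrast $\Lambda_I$ such that, in every model,*
$$\frac{\Lambda_IR}{\Lambda_IP}=E[Y_1-Y_0\mid V_I=0].$$

*Proof.* See Appendix A.5.

Since $m\le1+\log_2J$, this matches Theorem 3.4 up to a constant factor. By translation, it identifies $E[Y_1-Y_0\mid V_I=Q_I(z)]$ at every interior point $z$. These are the parameters that Theorem A.1 of LS identifies at $Q(z)$ with $J$ instruments. Here $O(\log J)$ instruments deliver them for all paths at once, although every instrument moves every threshold.

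## 5 Relation to the Existing Literature

### 5.1 Threshold-Crossing Models

The model, the polynomial expansion and the differentiation argument behind (2.1) are due to LS. Their cross-derivatives in Theorems 3.1 and A.1 correspond to valid contrasts with $r=J$. Their Theorem A.2 studies one-way flows, which correspond to first-order contrasts. Theorem 3.1 above covers the intermediate cases and supplies a converse.

Tian (2025) extends the treatment of leading terms and obtains set identification under a ranking of treatments. Kamat, Norris and Pecenco (2023), building on Mogstad, Santos and Torgovitsky (2018), compute bounds in related models with discrete instruments.

### 5.2 Weaker Forms of Monotonicity

Imbens and Angrist (1994) already note that offsetting flows can hide a positive effect. The demand for nonnegative weights follows the idea of a weakly causal estimand in Blandhol, Bonney, Mogstad and Torgovitsky (2022). The conditions of Heckman and Pinto (2018) and of Mogstad, Torgovitsky and Walters (2021) require some change in instruments to create one-way flows, which two-way rules exclude.

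The closest general results are those of Navjeevan, Pinto and Santos (2023) and Goff (2024). They characterize identification through linear combinations of potential treatments, and Goff proves necessity for instruments with finite support. Theorem 3.1(a) applies the same principle to derivatives. To my knowledge, the converse in Theorem 3.1 and the instrument counts are new.

### 5.3 Mathematical Tools

The counting identity in Appendix A.1 is the standard proof that set-inclusion matrices have full rank, a fact due to Gottlieb (1966). The link between powers of linear forms and singular hypersurfaces is classical; see Emsalem and Iarrobino (1995). I also use theorems of Alexander and Hirschowitz (1995) and Nisan and Szegedy (1994), stated where needed. The sharp threshold for the ellipsoid-fitting problem used in Corollary 4.2 was obtained recently; see Misiakiewicz and Wen (2026) and de la Cerda, Potechin, Tulsiani and Xu (2026).

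## 6 Proof of Theorem 3.1

For part (a), let $B\in\mathcal F$. Its nonconstant Taylor coefficients vanish unless their support interacts. Taylor's formula and condition 1 give
$$\Lambda(B\circ Q)=\sum_{I\text{ interacting}}a_I\,\partial_IB(0).$$
Condition 2 forces $a_I=0$ for interacting sets that are not signed. Take $B=\mathcal K(\Delta f)$ and $B=\mathcal Kf$, and use (2.1). This gives $\Lambda R=\int\Delta\,d\omega$ and $\Lambda P=\int d\omega$. The measure $\omega$ is nonnegative by condition 2. It is nonzero by condition 3 and $f>0$.

Now suppose that no valid contrast exists and that Assumption 3.1 holds. Call $B\in\mathcal F$ *strict* if $B(0)=0$ and $\varepsilon_I\partial_IB(0)>0$ for every signed $I$. Step 1 extends any function of the instruments to a strict function of the thresholds. Step 2 generates any strict function from a positive density. Step 3 assigns outcomes.

**Step 1.** *For every smooth $g$ with $g(0)=0$, there is a strict $B$ with $B\circ Q=g$ near $0$.*

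Let $W$ be the space of polynomials in $z$ of degree at most $r$ without constant term. Its dual is the space of contrasts. Let $C\subset W$ be the convex cone generated by the order-$r$ Taylor polynomials of:

- $\pm Q^\alpha$, for repeated $\alpha$ with interacting support;
- $\pm Q^I$, for $I$ interacting but not signed;
- $\varepsilon_IQ^I$, for $I$ signed.

This cone is finitely generated, hence closed. If $C\ne W$, some nonzero contrast is nonnegative on $C$, and so satisfies conditions 1 and 2. The map $Q_{I_0}$ is a local coordinate system, so the Taylor polynomials of the monomials in its components span $W$. Condition 3 follows, which is a contradiction. Hence $C=W$.

Let $B_0(q)=\sum_{I\text{ signed}}\varepsilon_Iq^I$. The Taylor polynomial of $g-B_0\circ Q$ lies in $C$. Adding the corresponding combination of monomials in $q$ to $B_0$ gives a strict polynomial $B_1$ with
$$B_1\circ Q-g=O(|z|^{r+1}).$$
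By the inverse function theorem, this remainder equals $h\circ Q_{I_0}$ for a smooth $h$ whose derivatives of order at most $r$ vanish at $0$. Set $B(q)=B_1(q)-h(q_{I_0})$. If $I\not\subset I_0$, then $\partial_Ih\equiv0$; this covers all non-interacting sets. If $I\subset I_0$, then $\partial_Ih(0)=0$. Thus $B$ is strict and $B\circ Q=g$.

**Step 2.** *Let $B$ be strict, let $f$ be a positive Schwartz density, and let $\pi_1,\pi_0>0$. There are $\eta>0$ and a function $\tau$, equal to $\eta f$ plus a nonnegative smooth function of compact support, such that*
$$\int\tau=\pi_1+\pi_0,\qquad\mathcal K\tau=\pi_1+B\ \text{ near }0.$$

Choose $\eta<\frac12\min(\pi_0,\pi_1)$ so small that $\tilde B=B-\eta(\mathcal Kf-\mathcal Kf(0))$ is strict. Fix smooth probability densities $\rho_1$ on $[-3,-2]$ and $\rho_0$ on $[2,3]$. For small $\delta$, let $\chi$ be smooth, with values in $[0,1]$, equal to one on $[-\delta,\delta]$, and supported in $(-2\delta,2\delta)$.

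For interacting $I$ and a binary vector $s$ indexed by the complement of $I$, define
$$\tau_{I,s}(v)=t_{I,s}(v_I)\prod_{j\in I}\chi(v_j)\prod_{j\notin I}\rho_{s_j}(v_j).$$
The smooth functions $t_{I,s}\ge0$ on $[-2\delta,2\delta]^I$ are chosen below. This density describes agents who are close to exactly the thresholds in $I$.

Let $q_I\in[-\delta,\delta]^I$. By (2.1), $\partial_I\mathcal K\tau_{I',s}(q_I,0)$ vanishes unless $I'\supset I$. For $I'=I$ it equals $d_I(s)t_{I,s}(q_I)$. For $I'\supsetneq I$ it equals
$$e_{I,I',s}(q_I)=\int d_I\big(S_{I'\setminus I}(v,0),s\big)\,t_{I',s}(q_I,v_{I'\setminus I})\prod_{j\in I'\setminus I}\chi(v_j)\,dv_{I'\setminus I}.$$
This formula defines a smooth function on all of $[-2\delta,2\delta]^I$, of size $O(\delta\sup t_{I',s})$.

Proceed by downward induction on $|I|$, solving on that cube
$$\sum_sd_I(s)\,t_{I,s}=\gamma_I,\qquad\text{where}\quad\gamma_I(q_I)=\partial_I\tilde B(q_I,0)-\sum_{I'\supsetneq I}\sum_se_{I,I',s}(q_I).\tag{6.1}$$
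Suppose that the functions already chosen are bounded uniformly in $\delta$. Then $\gamma_I=\partial_I\tilde B(0)+O(\delta)$. There are two cases.

- If $I$ is signed, $\gamma_I$ has sign $\varepsilon_I$ for small $\delta$. Pick one $s$ with $d_I(s)\ne0$ and set $t_{I,s}=\gamma_I/d_I(s)$.
- Otherwise, pick $s^+$ and $s^-$ with $d_I(s^+)>0>d_I(s^-)$. With $\Gamma=\sup|\gamma_I|$, set $t_{I,s^+}=(\Gamma+\gamma_I)/d_I(s^+)$ and $t_{I,s^-}=\Gamma/|d_I(s^-)|$.

Set the remaining $t_{I,s}$ to zero. These functions solve (6.1). They are smooth, nonnegative and bounded uniformly in $\delta$, so the induction continues.

The sum $\tilde\tau=\sum\tau_{I,s}$ has mass $O(\delta)$. The function $G=\mathcal K\tilde\tau-\tilde B$ satisfies $\partial_IG(q_I,0)=0$ on $[-\delta,\delta]^I$ for every nonempty $I$. This follows from (6.1) if $I$ interacts, and from $G\in\mathcal F$ otherwise. The fundamental theorem of calculus, applied in each coordinate, gives
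$$G(q)=G(0)+\sum_{I\ne\emptyset}\int_0^{q_I}\partial_IG(u,0)\,du=G(0).$$
Hence $\bar\tau=\eta f+\tilde\tau$ satisfies $\mathcal K\bar\tau=\mathcal K\bar\tau(0)+B$ near $0$. For small $\delta$, its mass is below $\min(\pi_0,\pi_1)$.

For $t=0,1$, choose $s$ with $d(s)=t$ and let $\sigma_t(v)=\prod_j\rho_{s_j}(v_j)$. Near $0$, these are densities of never-takers and always-takers, respectively. The required function is
$$\tau=\bar\tau+\big(\pi_1-\mathcal K\bar\tau(0)\big)\sigma_1+\Big(\pi_0-\int\bar\tau+\mathcal K\bar\tau(0)\Big)\sigma_0.$$

**Step 3.** Steps 1 and 2 give a positive Schwartz function $\tau[g,\pi_1,\pi_0]$ whose treated mass is $\pi_1+g(z)$ and whose untreated mass is $\pi_0-g(z)$, for $z$ near $0$.

For part (b), use a normal density in Step 2. Write $\bar p_{yt}=p_{yt}(0)$ and $g_{yt}=p_{yt}-\bar p_{yt}$. Form a population of three groups:

| $(Y_0,Y_1)$ | Sub-density of $V$ |
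|---|---|
| $(0,0)$ | $\tau[g_{01},\ \bar p_{01},\ \bar p_{00}/2]$ |
| $(1,1)$ | $\tau[-g_{10},\ \bar p_{11}/2,\ \bar p_{10}]$ |
| $(0,1)$ | $\tau[g_{11}+g_{10},\ \bar p_{11}/2,\ \bar p_{00}/2]$ |

The total mass is one. The treated mass of the first group is $p_{01}(z)$, and the untreated mass of the second is $p_{10}(z)$. The treated masses of the last two sum to $p_{11}(z)$. The fourth probability then matches as well. The MTE is the share of the third group at $v$, which is positive. Applying the same construction to $1-Y$ gives the second model.

For part (c), use the given $f$ in Step 2 and let $\tau=\tau[0,1,1]$. Define binary outcomes by
$$E[Y_1\mid V]=\frac12+\theta\,\frac{\tau-\sigma_1}{f}(V),\qquad E[Y_0\mid V]=\frac12-\theta\,\frac{\sigma_1}{f}(V).$$
Both ratios are bounded, so these are probabilities for small $|\theta|$. Near $0$, the function $\tau-\sigma_1$ has zero treated mass and $\sigma_1$ has zero untreated mass. The observed law therefore does not depend on $\theta$. But $\Delta=\theta\tau/f$ has the sign of $\theta$ everywhere. ∎

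## Appendix A: Additional Proofs

Identify $\ell_j$ with the linear form $z\mapsto\ell_j\cdot z$. A nonzero contrast $\Lambda$ has an order $n\le r$, the highest order of derivative that it uses. Its restriction $\varphi$ to homogeneous polynomials of degree $n$ is nonzero, and
$$\Lambda Q^\alpha=\varphi(\ell^\alpha)\qquad\text{when }|\alpha|=n.\tag{A.1}$$

### A.1 Proof of Theorem 3.2

Assumption 3.1 holds, so it is enough to rule out a valid contrast. Suppose that one exists, with order $n$. Every nonempty set of at most $n$ thresholds interacts, so (A.1) gives
$$\varphi(\ell^\alpha)=0\quad\text{for all repeated }\alpha\text{ with }|\alpha|=n.\tag{A.2}$$
The products $\ell^\alpha$ span the forms of degree $n$. Hence $\varphi(\ell^{I^*})\ne0$ for some set $I^*$ of size $n$. By condition 2 this set is signed, and so $\kappa\le n\le r$. This proves (i).

**Case (ii).** Generically, any $r$ gradients are independent. Since $r<J$, each gradient is then a combination of the others. So there is a relation $\sum_j\mu_j\ell_j=0$ with every $\mu_j\ne0$.

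For $|I|=n$, put $w_I=\varphi(\ell^I)\prod_{j\in I}\mu_j$. For $|T|=n-1$, equation (A.2) implies
$$\sum_{j\notin T}w_{T\cup\{j\}}=\Big(\prod_{j\in T}\mu_j\Big)\,\varphi\Big(\ell^T\sum_j\mu_j\ell_j\Big)=0.$$
On the other hand,
$$\sum_{|T|=n-1}\Big(\sum_{j\notin T}w_{T\cup\{j\}}\Big)^2=\sum_{|T|=n+1}\Big(\sum_{j\in T}w_{T\setminus\{j\}}\Big)^2+(2n-J)\sum_{|I|=n}w_I^2.$$
Indeed, the two sums over $T$ have the same cross terms, while each $w_I^2$ appears $n$ times in the first and $J-n$ times in the second. Since $2n\ge2\kappa>J$, all $w_I$ vanish. This contradicts $w_{I^*}\ne0$.

**Case (iii).** Choose $T\subset I^*$ of size $n-2$. The functional $p\mapsto\varphi(\ell^Tp)$ on quadratic forms is nonzero, and by (A.2) it vanishes on every $\ell_j^2$. The space of quadratic forms has dimension $N=r(r+1)/2\le J$ and is spanned by squares. Generic squares $\ell_1^2,\dots,\ell_J^2$ therefore span it, a contradiction.

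**Case (iv).** Suppose first that $n=2$. Singletons interact but are not signed, so $\Lambda Q_j=\Lambda Q_j^2=0$. Thus (4.1) has a nonzero solution $(A,b)$. To rule this out generically, it suffices to find one design for which that system has full column rank.

Let $\ell_1,\dots,\ell_r$ be a basis, with $M_1=\dots=M_r=0$. This forces $b=0$. Choose the other gradients so that the matrices $\ell_j\ell_j'$ span $\min(J,N)$ dimensions. Since $2J-r\ge N$, the remaining $J-r$ Hessians can be chosen to complete a spanning set of the symmetric matrices. This forces $A=0$.

Now suppose that $n\ge3$, so that $r\ge3$. Choose $T\subset I^*$ of size $n-3$, and define $F(x)=\varphi(\ell^Tx^3)$ on linear forms $x$. This cubic form is nonzero, since cubes span the forms of degree three. Its derivative at $\ell_j$ in the direction $\ell_k$ is $3\varphi(\ell^T\ell_j^2\ell_k)=0$. So $F$ is singular at all $J$ points $\ell_j$.

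By Alexander and Hirschowitz (1995), the cubic forms in $r$ variables that are singular at $J$ generic points form a space of dimension
$$\max\Big\{0,\binom{r+2}3-rJ\Big\},$$
unless $(r,J)=(5,7)$. The hypothesis $4J\ge r(r+3)$ excludes this exception and implies $6J\ge(r+1)(r+2)$. The dimension is therefore zero, a contradiction. ∎

### A.2 Proof of Corollary 3.3

Draw the values of $d$ by independent fair coin tosses. The index is $\sum_s(-1)^{J-|s|}d(s)$. It vanishes with probability $\binom{2^J}{2^{J-1}}2^{-2^J}\le2^{-J/2}$.

Fix $I$ with $1\le|I|\le J/2$. The $2^{J-|I|}$ values of $d_I$ depend on disjoint sets of tosses. Each is symmetric about zero and equals zero with probability at most $1/2$. Hence $I$ is signed with probability at most $2(3/4)^{2^{J/2}}$. Sum over $I$ and apply Theorem 3.2(ii). ∎

### A.3 Proof of Theorem 3.4

The hypothesis is $4^{r-1}\le J$. Nisan and Szegedy (1994) prove that a Boolean function of degree $m$ depends on at most $m2^{m-1}$ variables. A two-way rule depends on all $J$ variables, so $J\le m2^{m-1}\le4^{m-1}$. Thus $r\le m$, and Assumption 3.1 holds generically.

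Suppose that a valid contrast of order $n$ exists. Then $\varphi(\ell_j^n)=0$ for all $j$, by condition 1 if $n\ge2$ and by condition 2 if $n=1$. The forms of degree $n$ are spanned by $n$th powers of linear forms, and their space has dimension
$$\binom{r+n-1}{n}\le\binom{2r-1}{r}\le4^{r-1}\le J.$$
For generic gradients the $\ell_j^n$ therefore span this space, for each $n\le r$. So $\varphi=0$, a contradiction. ∎

### A.4 Proof of Theorem 4.1

In both negative cases $r<J$, and Theorem 3.2(iii) or (iv) applies. In both positive cases $r\ge2$ and $J\le N-1$, where $N=r(r+1)/2$. In case (b), moreover, $2J-r\le N-1$.

Let $H=\operatorname{diag}(1,-1,\dots,-1)$, and consider the vectors $x=(1,u)$ with $|u|=1$. Suppose that a quadratic form vanishes on all of them. Comparing $u$ with $-u$ shows that its terms linear in $u$ vanish. Its part quadratic in $u$ is then constant on the sphere, so the form is a multiple of $H$. It follows that the matrices $xx'$ span the hyperplane $H^\perp$ of symmetric matrices, which has dimension $N-1$.

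Choose $\ell_1,\dots,\ell_r$ among these vectors to form a basis of $\mathbb R^r$. Extend the list to $J$ such vectors with the $\ell_j\ell_j'$ linearly independent. The vectors are distinct, so
$$\ell_j'H\ell_j=0,\qquad\ell_i'H\ell_j=1-u_i\cdot u_j>0\quad(i\ne j).$$

For (a), the $J$ equations $\ell_j'A\ell_j=0$ have full row rank. The orthogonal projection of $H$ onto their solution space thus varies continuously under small changes in the gradients. With $b=0$, it satisfies (4.1) and (4.2) on a neighborhood.

For (b), set $M_1=\dots=M_r=0$. Choose $M_{r+1},\dots,M_J\in H^\perp$ so that they and the $J$ matrices $\ell_j\ell_j'$ are jointly independent. This is possible because $2J-r\le N-1$. Then $(H,0)$ solves (4.1).

The rows of that system are $(\ell_j\ell_j',0)$ and $(M_j,\ell_j)$. In any linear relation among them, the matrix component forces all coefficients to vanish except those of $(0,\ell_1),\dots,(0,\ell_r)$. These vanish too, since $\ell_1,\dots,\ell_r$ is a basis. The system has full row rank, and the same continuity argument applies. ∎

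### A.5 Proof of Theorem 4.3

Let $\mathcal H_{k,m}$ be the space of forms of degree $m$ in $k$ variables, on which $GL_k$ acts by change of variables.

**Lemma A.1.** *If subspaces $U',U''\subset\mathcal H_{k,m}$ satisfy $\dim U'\cdot\dim U''<\dim\mathcal H_{k,m}$, then $U'\cap gU''=\{0\}$ for almost every $g\in GL_k(\mathbb R)$.*

*Proof.* Complexify. The unitary group acts irreducibly on $\mathcal H_{k,m}$. Let $\Pi'$ and $\Pi''$ be the orthogonal projections onto $U'$ and $U''$ for an invariant inner product. By Schur's lemma, the Haar average of $\operatorname{tr}(\Pi'g\Pi''g^{-1})$ is
$$\frac{\dim U'\cdot\dim U''}{\dim\mathcal H_{k,m}}<1.$$
This trace is at least $\dim(U'\cap gU'')$, so the intersection is trivial for some complex $g$. Consequently, the matrix formed from a basis of $U'$ and the image under $g$ of a basis of $U''$ has a maximal minor that is a nonzero polynomial in $g$. That minor is nonzero for almost every real $g$. ∎

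Call $\alpha$ *admissible* for $d^{(m)}$ if $|\alpha|=m$ and its support lies in a path. Identify sets with their indicator vectors.

**Claim.** *Let $r\ge32m$ and let $I$ be a path. For almost all gradients, there is a linear functional $\varphi$ on $\mathcal H_{r,m}$ with $\varphi(\ell^\alpha)=\mathbf 1(\alpha=I)$ for all admissible $\alpha$.*

For $m=2$, this holds whenever $\ell_1$ and $\ell_2$ are independent. Assume it for $m$, and consider $d^{(m+1)}$ with $r\ge32(m+1)$. By symmetry, write $I=\{0\}\cup I'$, where $I'$ is a path of the first subtree.

Fix $\ell_0\ne0$, and restrict the other forms to its kernel, which has dimension $k=r-1\ge32m$. Let $U',U''\subset\mathcal H_{k,m}$ be the spans of the restricted admissible monomials of the two subtrees. Each has dimension at most $2^{m-2}\binom{2m-1}m$. Hence
$$\dim U'\cdot\dim U''<16^m\binom{2m-1}m\le\binom{2m-1}m\prod_{i=0}^{m-1}\frac{k+i}{m+i}=\dim\mathcal H_{k,m}.$$
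Applying $g$ to the restricted forms of the second subtree replaces $U''$ by $gU''$ and preserves null sets. Lemma A.1 and Fubini's theorem thus give $U'\cap U''=\{0\}$ for almost all gradients.

The induction hypothesis supplies a functional on $U'$. Extend it to $\mathcal H_{k,m}$ so that it vanishes on $U''$, and compose it with restriction to $\ker\ell_0$. The result is a functional $\psi$ on $\mathcal H_{r,m}$. It equals one on $\ell^{I'}$, and it vanishes on multiples of $\ell_0$ and on every other admissible monomial of either subtree.

For almost all gradients we can choose a direction $\xi$ with $\ell_0(\xi)=1$ and $\ell_j(\xi)=0$ for $j\in I'$. Set $\varphi(p)=\psi(\partial_\xi p)$. For $\alpha$ admissible for $d^{(m+1)}$, the product rule gives
$$\varphi(\ell^\alpha)=\sum_j\alpha_j\,\ell_j(\xi)\,\mathbf 1(\alpha-e_j=I'),$$
where $e_j$ is the $j$th unit vector. If $I'+e_j$ is admissible, then $j\in I'$ or $j=0$. The first case contributes zero. The second is $\alpha=I$ and contributes one. This proves the claim.

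The existence of $\varphi$ is determined by the ranks of the admissible monomials with and without $\ell^I$. Both ranks are constant for generic gradients, so the claim holds generically.

Finally, let $\Lambda_Ig$ be $\varepsilon_I\varphi$ applied to the degree-$m$ Taylor term of $g$. The design is linear, so this contrast is valid, and $a_I=\varepsilon_I$ is its only nonzero coefficient on interacting sets. Since $d_I$ is constant, Theorem 3.1(a) gives the result. ∎
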